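# A Short Self-Contained Proof of the Coherence Bound for Cubic-Phase Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dolatabadi and Amini bounded the coherence of a family of $m\times n$ Toeplitz matrices with cubic phase, where $n$ is prime, by quoting an explicit form of Weyl's inequality. We prove their bound in full, for every prime $n$, every $m\ge1$ and all real values of the two design parameters, without quoting any estimate for Weyl sums. The proof takes a few lines and needs only a geometric sum and a harmonic sum. For odd primes it gives a strictly smaller bound. The method is Weyl's classical differencing. The simplification consists in removing the Diophantine approximation on which the general inequality rests, and no new technique is claimed.**

***Index Terms*—Coherence, Compressive sensing, Cubic phase, Toeplitz matrix, Weyl differencing.**

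## I. Introduction

COMPRESSED sensing recovers a sparse vector $\mathbf x\in\mathbb C^n$ from $m$ linear measurements $\mathbf\Phi\mathbf x$. Recovery guarantees are often phrased through the *Restricted Isometry Property (RIP)*. A matrix has this property with order $k$ and constant $\delta_k<1$ when

$$(1-\delta_k)\|\mathbf x\|_2^2\le\|\mathbf\Phi\mathbf x\|_2^2\le(1+\delta_k)\|\mathbf x\|_2^2 \tag{1}$$

for every $\mathbf x$ with at most $k$ nonzero entries. For an explicit matrix, (1) is usually deduced from a bound on the coherence

$$\mu(\mathbf\Phi)=\max_{\mathbf a,\mathbf b}\frac{|\langle\mathbf a,\mathbf b\rangle|}{\|\mathbf a\|_2\,\|\mathbf b\|_2}, \tag{2}$$

where $\mathbf a$ and $\mathbf b$ are columns in two different positions.

Write $e(t)=\exp(\mathrm j2\pi t)$, and let $\log$ be the natural logarithm. For a prime $n$, an integer $m\ge1$ and real numbers $B,C$, Dolatabadi and Amini [1] consider the $m\times n$ Toeplitz matrix $\mathbf\Phi$ whose $(i,l)$ entry is $\phi_{n+i-l}$, where

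$$\phi_x=\frac{e(f(x))}{\sqrt m},\qquad f(x)=\frac{x^3}{3n}+\frac{Bx^2}{2}+Cx. \tag{3}$$

Their main result [1, Theorem 3] is the bound

$$\mu(\mathbf\Phi)<\frac1m\sqrt{m+\tfrac1n(2m+n)(m+n\log n)}. \tag{4}$$

This note gives a direct proof of (4).

### A. Application

Suppose that a known pilot sequence is sent through a channel with $n$ taps, few of which are nonzero. The received samples that depend on pilots alone are, up to noise, the product of a Toeplitz matrix and the vector of taps [1], [2]. The sequence (3) is a convenient pilot because its amplitude is constant. A bound on its coherence tells us how many nonzero taps can be recovered with certainty.

### B. Related Works

Cubic-phase sequences of prime length go back to Alltop [3]. Their correlations are quadratic exponential sums, and the standard way to estimate such a sum is Weyl's differencing [4]: squaring its modulus produces a family of geometric sums. Saligrama [5] applied this to Toeplitz matrices whose cubic coefficient is a quadratic irrational, and controlled the geometric sums through continued fractions and Ostrowski expansions.

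The proof in [1] reduces (4) to an explicit form of Weyl's inequality, quoted from [6], which covers every real leading coefficient within $1/q^2$ of a reduced fraction $a/q$. All of the cancellation comes from that inequality. Its textbook proof follows differencing with a spacing lemma, which limits how the multiples of an approximately rational number can cluster modulo one.

Sharper estimates are known under further conditions. For a quadratic polynomial with coefficients in $\mathbb Z/n\mathbb Z$ and a length $\sqrt n<m<n/2$, Cochrane [7] bounds the sum by $\sqrt{(2/\pi)\,n\log(16.6\,m^2/n)}$. This has a better leading constant than our bound, but it is not stated for all the $m$ and $B$ allowed in (4).

The logarithm can be removed by deeper methods; see [8], [9]. In particular, Liu and Liu [10] obtain $20.07\sqrt n+3$ for $m\le n$ and an arbitrary real linear term, by iterating an asymptotic expansion along the Euclidean algorithm. Because of the size of the constant, this improves on (4) only for extremely large $n$.

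### C. Contributions

We prove (4) under exactly the hypotheses of [1], and we prove every estimate that we use. Two features keep the argument short.

- The frequencies produced by differencing are exact multiples of $1/n$, and for odd prime $n$ they run through all residues in turn. No rational approximation or spacing lemma is needed.
- Positive, negative and zero shifts are treated in a single sum. For odd primes this removes the first term under the root in (4), and it replaces $(2m+n)/n$ by the smaller number $\lceil(2m-1)/n\rceil$.

The gain has a definite limit. Differencing is Weyl's idea, and the two estimates of Section II are the ones used in the usual proof of the Pólya–Vinogradov inequality [11, Ch. 23]. Our proof is simpler than the proof in [1] together with the inequality that it quotes. Compared with the textbook argument once that has been specialized to a prime denominator, it is only a streamlined version. We have not found an essentially different proof that is shorter.

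### D. Outline

Section II contains the two elementary estimates, and Section III proves the coherence bound. Section IV evaluates the bounds at the matrix sizes used in [1]. Section V concludes the note.

## II. Mathematical Preliminaries

Let $r$ be an integer with $0<|r|\le n/2$, and let $I$ be a finite set of consecutive integers. Summing the geometric progression, and using $\sin\pi t\ge2t$ for $0\le t\le\frac12$, gives

$$\Big|\sum_{x\in I}e(rx/n)\Big|\le\frac{2}{|1-e(r/n)|}=\frac1{|\sin(\pi r/n)|}\le\frac n{2|r|}. \tag{5}$$

Since $1/t$ is convex, $1/r\le\int_{r-1/2}^{r+1/2}\mathrm dt/t$ for $r\ge1$. Hence, for every integer $R\ge0$,

$$\sum_{r=1}^R\frac1r\le\log(2R+1). \tag{6}$$

## III. Main Result

**Theorem 1.** *Let $n$ be a prime, $m\ge1$ an integer and $B,C$ real numbers. The Toeplitz matrix defined by* (3) *satisfies* (4). *If $n$ is odd, it satisfies the stronger bound*

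$$\mu(\mathbf\Phi)\le\frac1m\sqrt{\Big\lceil\frac{2m-1}{n}\Big\rceil\,(m+n\log n)}. \tag{7}$$

*Proof.* If $n=2$, the quantity under the root in (4) exceeds $m^2$, while $\mu(\mathbf\Phi)\le1$. So let $n$ be odd. As $\lceil(2m-1)/n\rceil<(2m+n)/n$, it suffices to prove (7).

The columns of $\mathbf\Phi$ are the unit vectors $(\phi_{x+s})_{x=1}^m$ with $0\le s<n$. Take the columns with offsets $s$ and $s+d$, where $0<d<n$. By (3), the difference $f(x+s+d)-f(x+s)$ equals $dx^2/n+\beta x$ plus a constant, for some real $\beta$. The inner product of the two columns therefore has modulus $|S|/m$, where

$$S=\sum_{x=1}^m e\big(dx^2/n+\beta x\big). \tag{8}$$

For each integer $h$, let $r_h$ be the integer with $r_h\equiv2dh\pmod n$ and $|r_h|<n/2$. Expand $S\overline S$ and group the pairs of indices $(x+h,x)$ by their difference $h$:

$$|S|^2=\sum_{|h|<m}e\big(dh^2/n+\beta h\big)\sum_{\substack{1\le x\le m\\1\le x+h\le m}}e(r_hx/n).$$

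The inner sum runs over at most $m$ consecutive integers. Put $w(0)=m$, and $w(r)=n/(2|r|)$ for $r\ne0$. Then (5) gives

$$|S|^2\le\sum_{|h|<m}w(r_h). \tag{9}$$

Since $n$ is an odd prime, $2d$ is invertible modulo $n$. As $h$ runs through any $n$ consecutive integers, $r_h$ thus takes each integer value in $(-n/2,n/2)$ exactly once. By (6), the sum of $w(r_h)$ over such a run is

$$m+n\sum_{r=1}^{(n-1)/2}\frac1r\le m+n\log n.$$

The $2m-1$ values of $h$ in (9) are covered by $\lceil(2m-1)/n\rceil$ runs, and $w$ is positive. This proves (7). □

The coefficient in (8) is $\beta=(2sd+d^2)/n+Bd$, which takes every real value as $B$ varies. Any proof of (4) must therefore bound (8) uniformly in $\beta$. In the proof above, $\beta$ appears only in factors of modulus one.

When the matrix is about twice as wide as it is tall, or wider, a single run suffices and (9) gives a little more.

**Corollary 1.** *Let $n$ be an odd prime, $m$ an integer with $1\le m\le(n+1)/2$, and $B,C$ real numbers. Then*

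$$\mu(\mathbf\Phi)\le\mu_0:=\frac1m\sqrt{m+n\log(2m-1)}. \tag{10}$$

*Consequently, for $1\le k\le n$ with $(k-1)\mu_0<1$, the matrix has the RIP of order $k$ with constant $(k-1)\mu_0$.*

*Proof.* The integers $h$ with $|h|<m$ are distinct modulo $n$, and $r_{-h}=-r_h$. Hence $|r_1|,\dots,|r_{m-1}|$ are distinct positive integers. By (9) and (6),

$$|S|^2\le m+n\sum_{h=1}^{m-1}\frac1{|r_h|}\le m+n\sum_{r=1}^{m-1}\frac1r\le m+n\log(2m-1).$$

The Gram matrix of any $k$ columns has unit diagonal and off-diagonal entries of modulus at most $\mu_0$. By Gershgorin's theorem, its eigenvalues lie within $(k-1)\mu_0$ of $1$, which gives (1). □

For a fixed aspect ratio $\gamma=n/m\ge2$ and large $n$, the right side of (4) is asymptotic to $\sqrt{(2+\gamma)(\log n)/m}$. In (7) and (10), the factor $2+\gamma$ becomes $\gamma$.

## IV. Numerical Results

Table I evaluates the three bounds, to two decimals, at the four sizes considered in [1]. We ran no simulations, and the last column is quoted from that paper.

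**Table I: Upper bounds on the coherence.**

| $m\times n$ | Bound (4) | Bound (7) | Bound (10) | Coherence reported in [1] |
|---|---|---|---|---|
| $14\times41$ | 1.22 | 0.92 | 0.87 | not given |
| $38\times113$ | 0.83 | 0.63 | 0.60 | not given |
| $90\times269$ | 0.58 | 0.44 | 0.43 | 0.271 |
| $130\times389$ | 0.50 | 0.38 | 0.37 | 0.217 |

At these sizes, (7) is about a quarter smaller than (4). A gap to the reported values remains. This is to be expected, because (9) discards all cancellation between different shifts $h$.

## V. Conclusion

We proved the coherence bound of Dolatabadi and Amini for every prime number of columns, every number of rows and all real design parameters. After one differencing step, the proof needs only a geometric sum, a permutation of residues and a harmonic sum. The general Weyl inequality and its Diophantine input can thus be dispensed with, and for odd primes the resulting bound is smaller than the original one.
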